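# The Size of Linear Programs That Imply All Clique Inequalities for Hyperassignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borndörfer and Heismann gave an extended formulation of the hypergraph assignment problem that implies all clique inequalities if the hypergraph is partitioned. We determine how large a linear program with this property must be in the worst case, with and without a partition. Up to factors polynomial in the size of the hypergraph, the answer is $2^{\Theta(d)}$ for part size $d$, and $2^{\Theta(k^2)}$ for arbitrary hypergraphs with hyperarc size $k$. The main result is the lower bound. For large $k$, every linear relaxation that exactly implies all clique inequalities of the complete hypergraph with $k^2$ vertices on each side has $2^{\Omega(k^2)}$ inequalities, although there are only $2^{O(k\log k)}$ hyperarcs.

## 1 Hypergraph and Formulation Terminology

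**Definition 1.1.** As in [BH12], a *directed hypergraph* $D=(V,W,A)$ consists of disjoint sets $V,W$ with $|V|=|W|$ and a set $A$ of *hyperarcs* $a\subseteq V\cup W$ with $|a\cap V|=|a\cap W|>0$. This number is the *size* of $a$. A *hyperassignment* is a set of hyperarcs that partitions $V\cup W$. We write $\delta(U)$ for the set of hyperarcs meeting $U$. The *complete* hypergraph $K(n,k)$ has $|V|=|W|=n$ and contains all hyperarcs of size $k$.

**Definition 1.2.** $D$ is *partitioned with part size $d$* if $V$ and $W$ are split into *parts* of at most $d$ vertices so that each hyperarc meets only one part on either side. A *configuration* of a part $P$ is a set of pairwise disjoint hyperarcs from $\delta(P)$ that covers $P$.

**Definition 1.3.** A *clique* is a set $Q$ of pairwise intersecting hyperarcs, and $\sum_{a\in Q}x_a\le1$ is its *clique inequality*. A *clique formulation* of $D$ is a polyhedron with an affine map to $\mathbb R^A$ whose image contains the incidence vectors of all hyperassignments and satisfies all clique inequalities. Its *size* is the number of inequalities that describe it. Equations are not counted. We denote the minimum size by $\operatorname{cs}(D)$.

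The configuration LP of Borndörfer and Heismann requires, for each part $P$, that the restriction of $x$ to $\delta(P)$ be a convex combination of configurations. It is a clique formulation [BH12, Theorem 3.6] of size $|A|^{O(d)}$. They also transform every hypergraph into an equivalent partitioned one whose part size is the original hyperarc size [BH12, Theorem 2.2]. That transformation changes the cliques. This raises the question of what a partition is worth.

**Problem 1.4.** Determine the worst case of $\operatorname{cs}(D)$, up to factors polynomial in $|V|$ and $|A|$, for partitioned hypergraphs with part size $d$ and for arbitrary hypergraphs with hyperarc size at most $k$.

Chan and Lau [CL12] obtained all clique inequalities without a partition by enumerating kernels of intersecting families. The locally exact relaxations of Eisenbrand, Fiorini, Rohwedder and Wei [EFRW26, Lemma 6] achieve this with size $(|V||A|)^{O(k)}$. In both cases the degree of the polynomial grows with $k$.

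For an arbitrary conflict graph on $N$ vertices, the protocol of Yannakakis [Yan91] gives size $N^{O(\log N)}$. This is optimal by the work on clique versus independent set [Göö15, BBG+21, Pab26]. Those lower bounds do not control the size of the sets that represent the graph. With the generic representation by sets of size about $N$, they are only quasi-polynomial in $k$. The theta body is a semidefinite relaxation of polynomial size that satisfies all clique inequalities [GLS88]. Hence methods that bound linear and semidefinite formulations together, such as [PP26], cannot settle Problem 1.4.

We prove the following bounds. The lower bounds hold for all sufficiently large $d$ and $k$.

| | upper bound for all $D$ | lower bound for some $D$ |
|---|---|---|
| part size $d$ | $4^{d+1}\lvert A\rvert$ | $2^{\Omega(d)}$, with $\lvert A\rvert=2^{O(\sqrt d\log d)}$ |
| hyperarc size $k$ | $2^{O(k^2)}\lvert A\rvert^2\log(2\lvert V\rvert)$ | $2^{\Omega(k^2)}$, with $\lvert A\rvert=2^{O(k\log k)}$ |

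The upper bounds use standard techniques. The lower bounds follow from Theorem 4.4, our main result. It needs no symmetry or complexity assumption. It concerns exact implication of the clique inequalities, and the constant we obtain in its exponent is very small.

## 2 Upper Bounds by Flow Formulations

Let $\mathcal U$ be a family of vertex sets such that every nonempty clique lies in $\delta(U)$ for some $U\in\mathcal U$. For each $U$ let $N_U$ be an acyclic network with a source and a sink, in which some edges are labelled with hyperarcs from $\delta(U)$. Consider the system

$$
\begin{aligned}
\sum_{a\in\delta(\{v\})}x_a&=1&&\forall v\in V\cup W&&\text{(i)}\\
f^U\text{ is a flow}&\text{ of value }1\text{ in }N_U&&\forall U\in\mathcal U&&\text{(ii)}\\
\sum_{e\text{ labelled }a}f^U_e&=x_a&&\forall U\in\mathcal U,\ a\in\delta(U).&&\text{(iii)}
\end{aligned}
$$

Its only inequalities are $f^U_e\ge0$, so its size is the total number of edges.

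**Lemma 2.1.** *Suppose that the labels on each source–sink path of $N_U$ are pairwise disjoint, and that $H\cap\delta(U)$ is the label set of such a path for each hyperassignment $H$. Then (i)–(iii) is a clique formulation.*

*Proof.* A hyperassignment extends to a solution by choosing one path in each network. Conversely, $f^U$ is a convex combination of paths, and each path has at most one label from a given clique $Q\subseteq\delta(U)$. Thus (iii) implies the inequality of $Q$. □

**Theorem 2.2.** *If $D$ is partitioned with part size $d$, then it has a clique formulation of size at most $4^{d+1}|A|$ with the same projection to $\mathbb R^A$ as the configuration LP.*

*Proof.* Let $\mathcal U$ be the set of parts. Every clique lies in $\delta(P)$ for some part $P$ [BH12, Lemma 3.5]. Order $\delta(P)$ as $a_1,\dots,a_r$ so that hyperarcs with the same second part are consecutive. Let $P_i$ be the second part of $a_i$, and let $P_{r+1}=\emptyset$.

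The nodes of $N_P$ are the pairs $(i,S)$ with $S\subseteq P\cup P_i$. For $i\le r$, an unlabelled edge leads from $(i,S)$ to $(i+1,S\cap(P\cup P_{i+1}))$. If $a_i\cap S=\emptyset$, an edge labelled $a_i$ leads to $(i+1,(S\cup a_i)\cap(P\cup P_{i+1}))$.

Two hyperarcs of $\delta(P)$ can meet only in $P$ or in a common second part. So the label sets of the paths from $(1,\emptyset)$ to $(r+1,P)$ are exactly the configurations of $P$. The network has at most $2\cdot4^d|\delta(P)|$ edges, and $\sum_P|\delta(P)|=2|A|$. □

Without a partition we use color coding [AYZ95]. Kaibel, Pashkovich and Theis [KPT12] applied it to extended formulations for small matchings. It is also used in [Set26] to compute hypergraph matchings inside a neighborhood.

**Theorem 2.3.** *If all hyperarcs have size at most $k$, then $\operatorname{cs}(D)\le2^{O(\min\{|V|,k^2\})}|A|^2\log(2|V|)$.*

*Proof.* Take $\mathcal U=A$ and $s=\min\{2|V|,4k^2\}$. Pairwise disjoint hyperarcs from one set $\delta(U)$ cover at most $s$ vertices. By [NSS95] there is a family of $2^{O(s)}\log(2|V|)$ maps $\varphi\colon V\cup W\to[s]$ such that each set of at most $s$ vertices is mapped injectively by one of them.

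The inner nodes of $N_U$ are the pairs $(\varphi,S)$ with $S\subseteq[s]$. Join the source to all $(\varphi,\emptyset)$, and all inner nodes to the sink. For $a\in\delta(U)$ with $\varphi(a)\cap S=\emptyset$, add an edge labelled $a$ from $(\varphi,S)$ to $(\varphi,S\cup\varphi(a))$. Hyperarcs with disjoint images are disjoint, so Lemma 2.1 applies. □

## 3 Signed Weights and an Expansion Lemma

The lower bound is a hyperplane separation argument as in [Rot17]. We put signed weights on pairs of a clique and a hyperassignment. The slack of the clique inequalities will have total weight one, while every rectangle of positive slack will have exponentially small weight. This section provides the weights and the estimate for rectangles.

Fix the constants

$$\alpha=\tfrac1{64},\qquad\varepsilon=\tfrac{\alpha^2}2,\qquad\lambda=2^{13/\varepsilon},\qquad L=8\lambda^2 .$$

Let $\kappa$ be a multiple of $64$ and let $t$ be an integer with $64\le t\le\varepsilon\kappa$. Put $w=t\kappa$ and $m=Lw$.

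**Definition 3.1.** The elements of $[t]$ are *colors*. A *pair* is an ordered pair $(j,l)$ of distinct colors. It *meets* $I\subseteq[t]$ if $j\in I$ or $l\in I$. A *matrix* $h$ has a nonnegative integer entry $h_{jl}$ for each pair, and $|h|$ is the sum of its entries. It is *admissible* if all row and column sums are at most $\kappa$.

A *tournament* $\tau$ contains exactly one of $(j,l)$ and $(l,j)$ for all $j\ne l$. We identify it with its $0/1$ matrix. A color $j$ is a *source* if $(j,l)\in\tau$ for all $l\ne j$.

The first weights play the role of a design in Nullstellensatz lower bounds [Bus98]. They arise by truncating the power series of the Bradley–Terry model for random tournaments [BT52].

**Lemma 3.2.** *There are real weights $\nu(\tau)$ with $\sum_\tau\nu(\tau)=1$ and $\sum_\tau|\nu(\tau)|\le4^{t^2}$ that have the following property. Let $|I|\le t/3$. If a function $\gamma$ on tournaments depends only on the pairs meeting $I$ and vanishes whenever there is a source outside $I$, then $\sum_\tau\nu(\tau)\gamma(\tau)=0$.*

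*Proof.* Define formal power series in $s_1,\dots,s_t$ by

$$\theta_{jl}=\frac{(1+s_j)(1-s_l)}{2(1-s_js_l)} .$$

They satisfy $\theta_{jl}+\theta_{lj}=1$. Let $\Lambda_v$ delete all terms in which $s_v$ has exponent greater than $t$ and then set $s_v=1$. Put $\Lambda=\Lambda_1\cdots\Lambda_t$ and $\nu(\tau)=\Lambda\prod_{e\in\tau}\theta_e$. Then $\sum_\tau\nu(\tau)=\Lambda1=1$.

The coefficients of $\theta_{jl}$ are bounded in absolute value by those of $(1+s_j)(1+s_l)/(2(1-s_js_l))$, which equals $3/2$ at $s_j=s_l=1/2$. The terms kept by $\Lambda$ have degree at most $t^2$. Hence $|\nu(\tau)|\le2^{t^2}(3/2)^{\binom t2}$, and $\sum_\tau|\nu(\tau)|\le2^{t^2}3^{\binom t2}\le4^{t^2}$.

Fix an orientation $\sigma$ of the pairs meeting $I$ on which $\gamma$ is nonzero. For each $v\notin I$ it contains a pair $(i,v)$ with $i\in I$, since otherwise $\sigma$ would extend to a tournament with source $v$. It suffices to show that

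$$\sum_{\tau\supseteq\sigma}\nu(\tau)=\Lambda\Big(F\prod_{v\notin I}F_v\Big)$$

is zero. Here $F$ is the product of the $\theta_e$ with $e\in\sigma$ inside $I$, and $F_v$ is the product of those between $v$ and $I$.

View $F_v$ as a series in the variables $s_i$, $i\in I$. The coefficient of a monomial of degree $b$ is a polynomial in $s_v$ of degree at most $|I|+b$, and it is divisible by $1-s_v$. So $\Lambda_v$ annihilates it if $b\le t-|I|$. Thus all terms of $\Lambda_vF_v$ have degree greater than $2t/3$.

Consequently, all terms of $F\prod_{v\notin I}\Lambda_vF_v$ have degree greater than $4t^2/9>t|I|$. Each of them has an exponent greater than $t$ and is deleted by some $\Lambda_i$ with $i\in I$. □

Next we give the pairs of a tournament multiplicities and extrapolate these to zero, keeping the row and column sums bounded. Restricting a dual witness to inputs of small weight is an idea familiar from approximate degree [BT17].

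**Lemma 3.3.** *There are real weights $\omega(h)$ on the admissible matrices, with $\sum_h\omega(h)=1$ and $\sum_h|\omega(h)|\le8^w$, such that $\sum_h\omega(h)\psi(h)q(h)=0$ whenever the following hold for some set $I_0$ of at most $3\alpha t$ colors:*

1. *$\psi$ depends only on the entries at pairs meeting $I_0$;*
2. *$q$ is a monomial of degree at most $2\alpha w$;*
3. *$\psi q$ vanishes on every matrix whose support is a tournament with a source outside $I_0$.*

*Proof.* Let $\Delta_e$ be the forward difference in the entry $h_e$, and let $\Delta^b=\prod_e\Delta_e^{b_e}$. Let $\mathcal B$ be the set of matrices with all row and column sums at most $\kappa/2$. Define $\omega$ by requiring, for all functions $\Phi$,

$$\sum_h\omega(h)\Phi(h)=\sum_\tau\nu(\tau)\sum_{b\in\mathcal B,\ \operatorname{supp}b\subseteq\tau}(-1)^{|b|}(\Delta^b\Phi)(\tau).\tag{1}$$

The inner sum evaluates $\Phi$ only at matrices with support $\tau$. These are admissible because $t\le\kappa/2$. Taking $\Phi=1$ gives total weight one. Moreover $|\mathcal B|\le\binom{\kappa/2+t}{t}^t\le2^w$, the coefficients of $\Delta^b$ have absolute sum $2^{|b|}\le2^w$, and $4^{t^2}\le2^w$. This gives the bound $8^w$.

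Now let $\Phi=\psi q$. After moving factors into $\psi$, we may assume that $q=\prod_eh_e^{\mu_e}$ with $\mu_e=0$ on the pairs meeting $I_0$. Write $b=b'+b''$, where $b'$ is the part of $b$ on the pairs meeting $I_0$, and fix $b'$. The corresponding terms of the inner sum add up to

$$\gamma(\tau)=[\operatorname{supp}b'\subseteq\tau]\,(-1)^{|b'|}(\Delta^{b'}\psi)(\tau)\sum_{b''}(-1)^{|b''|}(\Delta^{b''}q)(\tau).$$

Here $[\cdot]$ is an indicator, and the sum runs over $b''\le\mu$ with $\operatorname{supp}b''\subseteq\tau$ and $b'+b''\in\mathcal B$. We show that $\sum_\tau\nu(\tau)\gamma(\tau)=0$.

Let $I$ consist of $I_0$ and all colors whose row sum plus column sum in $b'+\mu$ exceeds $\kappa/2$. Over the colors outside $I_0$, these quantities add up to at most $|b'|+2|\mu|\le|I_0|\kappa+4\alpha t\kappa$. Hence

$$|I|\le3|I_0|+8\alpha t\le17\alpha t<t/3 .$$

Suppose that $\mu_e>0$ for a pair $e$ not meeting $I$. If $e\notin\tau$, every term of $\gamma(\tau)$ contains the factor $0^{\mu_e}=0$. If $e\in\tau$, the constraints of $\mathcal B$ on the row and the column of $e$ hold for all $b''\le\mu$. So $b''_e$ ranges freely over $0,\dots,\mu_e$, and $\gamma(\tau)$ has the factor

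$$\sum_{i=0}^{\mu_e}\binom{-1}{i}\,\Delta_e^ih_e^{\mu_e}\Big|_{h_e=1}=(1-1)^{\mu_e}=0$$

by Newton's interpolation formula. Thus $\gamma$ is identically zero.

If there is no such pair, then $\gamma$ depends only on the pairs meeting $I$. By condition 3 it vanishes when $\tau$ has a source outside $I$. Lemma 3.2 finishes the proof. □

We now realize matrices on a random subset of a larger ground set. This follows the random restrictions of [CLRS16] and the pattern matrices of [KMR17]. Here the subset must be a constant fraction of the ground set, and the alphabet grows with $t$.

**Definition 3.4.** Split $[m]$ into $\kappa$ consecutive intervals of length $Lt$, called *rounds*. A *labeling* is a vector $\xi\in\{0,\dots,t\}^m$ in which each color occurs exactly once per round. Put $X_l=\{u:\xi_u=l\}$ for $l\in[t]$. The elements of $X=X_1\cup\dots\cup X_t$ are the *cells*.

The *hit matrix* of $\xi$ and $z\in[t]^X$ has the entries $h_{jl}=|\{u\in X_l:z_u=j\}|$ for $j\ne l$. For admissible $h$, the symbols $\mathbb E_h$ and $\Pr_h$ refer to a uniformly random $(\xi,z)$ with hit matrix $h$ and a uniformly random *coloring* $y\in[t]^m$ that extends $z$. Under each $\Pr_h$, the labeling $\xi$ is uniform.

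Let $g\colon[t]^m\to\mathbb R$, and let $\beta\in[t]^X$ be a *base point*. For $S\subseteq X$ we obtain a number $g_S(z)$ by applying one operation to each variable $y_u$ of $g$:

- for $u\notin X$, average over $y_u$;
- for $u\in X\setminus S$, substitute $\beta_u$;
- for $u\in S$, take the value at $z_u$ minus the value at $\beta_u$.

Then $\sum_Sg_S(z)$ is the average of $g$ over the extensions of $z$. Two further properties are immediate.

**(E1)** For fixed $g$, the number $g_S(z)$ depends only on $z|_S$. It is zero if $z_u=\beta_u$ for some $u\in S$.

**(E2)** If $u$ is a cell and $g$ vanishes whenever $y_u=\beta_u$, then $g_S(z)=0$ unless $u\in S$.

**Definition 3.5.** A set of colorings that depends on $(\xi,z)$ is *adapted* if it has the form $\{y\in B:y_{>u}\in E_u\text{ for all }u\in[m]\}$. Here $B$ is fixed, $y_{>u}=(y_{u+1},\dots,y_m)$, and $E_u$ depends only on the entries of $\xi$ and $z$ at positions up to $u$.

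**Lemma 3.6.** *Fix permutations $\pi_1,\dots,\pi_\kappa$ of $[t]$, and let $\beta_u=\pi_r(\xi_u)$ for each cell $u$ of round $r$. If $g$ is the indicator function of an adapted set and $h$ is admissible, then*

$$\mathbb E_h\sum_{|S|\ge\varepsilon w}|g_S(z)|\le2^{-13w}\exp(4w).$$

*Proof.* Put $p=1/L$ and $h_{ll}=\kappa-\sum_{j\ne l}h_{jl}$. We first choose the positions independently. Let $\xi_u=0$ with probability $1-p$, and let $(\xi_u,z_u)=(l,j)$ with probability $h_{jl}/m$ for $j,l\in[t]$. Define $E_u$ arbitrarily on initial segments that do not come from a labeling. Given $\xi_u\ne0$, the color $\beta_u$ is uniform, and $z_u$ takes each value with probability at most $2/t$.

Start with the indicator function of $B$. For $u=1,\dots,m$, apply the operation for $y_u$ and then multiply by $[y_{>u}\in E_u]$. After step $u$ we have functions $G_{u,S}$ of $y_{>u}$, one for each $S\subseteq X\cap[u]$. They are determined by the choices at positions up to $u$. The factors $[y_{>v}\in E_v]$ with $v\ge u$ do not involve $y_u$, so $G_{m,S}=g_S(z)$. Let

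$$\Psi_u=\sum_S\lambda^{|S|}\|G_{u,S}\|,$$

where $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure. Then $\Psi_0\le1$.

Consider one function $G=G_{u-1,S}$. Let $G^c$ be its restriction to $y_u=c$, let $\bar G$ be the average of the $G^c$, and let $\sigma^2=\frac1t\sum_c\|G^c-\bar G\|^2$. Then $\|G\|^2=\|\bar G\|^2+\sigma^2$. Given the earlier choices and $\xi_u\neq0$, we have $\mathbb E\|G^{\beta_u}-\bar G\|\le\sigma$ and $\mathbb E\|G^{z_u}-\bar G\|\le2\sigma$.

Multiplying by an indicator does not increase the norm. So the expected contribution of $G$ to $\Psi_u$, divided by $\lambda^{|S|}$, is at most

$$(1-p)\|\bar G\|+p\big(\|\bar G\|+\sigma+3\lambda\sigma\big)\le\|\bar G\|+4p\lambda\sigma\le\sqrt{1+16p^2\lambda^2}\,\|G\|\le\exp(p)\|G\|.$$

The last step uses $8p\lambda^2=1$. Hence $\mathbb E\Psi_m\le\exp(pm)=\exp(w)$.

It remains to change the measure. A round contains each color exactly once with probability

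$$(1-p)^{Lt-t}\prod_{i=0}^{t-1}\frac{Lt-i}{Lt}\ge(1-p)^{Lt}\ge\exp(-2t).$$

Given that $\xi$ is a labeling, the colors $z_u$ on $X_l$ have the frequencies $h_{jl}$ with probability

$$\frac{\kappa!}{\kappa^\kappa}\prod_j\frac{h_{jl}^{\,h_{jl}}}{h_{jl}!}\ge\exp(-\kappa).$$

So we obtain a labeling with hit matrix $h$ with probability at least $\exp(-3w)$, and all such outcomes are equally likely. Thus $\mathbb E_h\Psi_m\le\exp(4w)$. The claim follows from $\lambda^{\varepsilon w}=2^{13w}$. □

## 4 Cliques in Complete Hypergraphs and the Lower Bound

We keep the notation of Section 3. Let $k\ge L\kappa/\alpha$, and let $n\ge2tk$ be a multiple of $k$.

**Definition 4.1.** A color is *large* in a coloring $y$ if it occurs at least $k$ times. There are at most $m/k\le\alpha t$ large colors. A color $j$ *wins* in $(\xi,y)$ if it is not large, all cells of $X_j$ have color $j$, and $j$ occurs in every $X_l$.

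This condition is modelled on the function of Göös, Pitassi and Watson [GPW15], in which one constant column points to a deviating cell in each other column.

**Lemma 4.2.** *$K(n,k)$ has a clique $Q_\xi$ for each labeling $\xi$ and a hyperassignment $H_y$ for each coloring $y$ such that $|Q_\xi\cap H_y|$ is the number of winners in $(\xi,y)$.*

*Proof.* As $m\le tk$, we may let $V$ consist of $[m]$, markers $o_1,\dots,o_t$, and at least $t(k-1)$ spare vertices. Let $Q_\xi$ be the set of hyperarcs that meet every $X_l$ and contain $\{o_j\}\cup X_j$ for some $j$. Any two of them intersect.

Given $y$, form disjoint $k$-sets $Y_1,\dots,Y_t$. The set $Y_j$ consists of $o_j$, the color class of $j$ if $j$ is not large, and spare vertices. Split the rest of $V$ into $k$-sets, and match all these sets with the blocks of a partition of $W$ into $k$-sets. This is $H_y$.

A hyperarc without a marker is not in $Q_\xi$. The hyperarc containing $Y_j$ is in $Q_\xi$ exactly if $j$ wins. □

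The next lemma is the core of the proof. We split a set of colorings according to the colors that can be put into each cell. Asking about every color at every cell would create too many pieces. We therefore ask only two questions per cell, and choose them by a maximum matching among the unsettled pairs.

**Lemma 4.3.** *Let $\mathcal X$ be a set of labelings and $B$ a set of colorings such that no $(\xi,y)\in\mathcal X\times B$ has a winner. Then*

$$\Big|\sum_h\omega(h)\Pr\nolimits_h[\xi\in\mathcal X,\ y\in B]\Big|\le2^{-w}.$$

*Proof.* At the cost of a factor $2^t$ in the final bound, assume that all $y\in B$ have the same set $O$ of large colors.

*Records.* A *record* $T$ assigns two answers, each yes or no, to every $(r,l)\in[\kappa]\times[t]$. We call them the *own answer* and the *proposal answer*, and attach them to the cell of $X_l$ in round $r$. There are $4^w$ records.

A record determines permutations $\pi_r$ and a set $R$ of pairs as follows. Call the first $\alpha\kappa$ rounds and their cells *early*. Initially all pairs are *pending*. In an early round $r$, choose $\pi_r$ by a fixed rule so that as many pairs $(\pi_r(l),l)$ as possible are pending. Such a pair stops being pending if the proposal answer at $(r,l)$ is yes. Let $R$ be the set of pairs still pending after the early rounds. In later rounds, $\pi_r$ is the identity.

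*The decomposition.* Given $T$ and $(\xi,z)$, call a cell $u$ *noted* if it is early or $(z_u,\xi_u)\in R$. Let $\zeta$ be the set of noted cells together with their colors $z_u$.

We define $B=B_0\supseteq B_1\supseteq\dots\supseteq B_m$. If $u\notin X$, let $B_u=B_{u-1}$. Otherwise $u$ is the cell of some $X_l$ in some round $r$. Call a color $c$ *available* for $y\in B_{u-1}$ if some $y'\in B_{u-1}$ has $y'_u=c$ and $y'_{>u}=y_{>u}$. Let $B_u$ consist of those $y\in B_{u-1}$ for which

- $l$ is available exactly if the own answer is yes,
- $\pi_r(l)$ is available exactly if the proposal answer is yes, and
- $z_u$ is available if $u$ is noted.

These conditions involve $y$ only through $y_{>u}$, so $B_m$ is adapted for fixed $T$. Let $g^T$ be its indicator function. For fixed $T$ and $\xi$, it depends on $z$ only through $\zeta$. Since $y_u$ is always available for $y$, we also have:

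**(∗)** If an answer at a cell $u$ is no, then no $y\in B_m$ has the corresponding color at $u$.

Each $y\in B$ that extends $z$ lies in $B_m$ for exactly one record. Indeed, the answers before a cell $u$ of round $r$ determine $B_{u-1}$ and $\pi_r$. The first two conditions then force the answers at $u$, and the third holds because $z_u=y_u$. Therefore

$$\sum_h\omega(h)\Pr\nolimits_h[\xi\in\mathcal X,\ y\in B]=\sum_T\sum_h\omega(h)\,\mathbb E_h\Big[[\xi\in\mathcal X]\sum_Sg^T_S(z)\Big],\tag{2}$$

where the base point may be chosen separately for each $T$.

We choose it, in the form required by Lemma 3.6, so that the terms with $|S|<\varepsilon w$ contribute zero. Lemmas 3.3 and 3.6 then give the total bound

$$2^t\cdot4^w\cdot8^w\cdot2^{-13w}\exp(4w)\le\Big(\frac{\exp(4)}{128}\Big)^w\le2^{-w}.$$

Fix $T$. Call a set of pairs a *matching* if its first entries are distinct and its second entries are distinct.

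*Case 1: $R$ contains a matching of at least $\alpha t$ pairs.* Then at least $\alpha t$ pending pairs are proposed in each early round. At most $t^2$ of these proposals are answered yes. So at least $\alpha^2w-t^2\ge\varepsilon w$ proposal answers are no. Take $\beta_u=\pi_r(\xi_u)$. By (∗) and (E2), $g^T_S(z)=0$ for $|S|<\varepsilon w$.

*Case 2: $R$ contains no such matching.* Let $I_0$ consist of $O$ and the entries of a maximal matching in $R$. Then $|I_0|\le3\alpha t$, and every pair of $R$ meets $I_0$. Take $\beta_u=\xi_u$.

Fix $\xi\in\mathcal X$, a set $S\subseteq X$ with $|S|<\varepsilon w$, and a value $\zeta_0$ of $\zeta$. This fixes the sets $B_u$, and we may assume $B_m\ne\emptyset$. Since $\xi$ is uniform under every $\Pr_h$, it suffices to prove

$$\sum_h\omega(h)\,\mathbb E_h\big[[\zeta=\zeta_0]\,g^T_S(z)\ \big|\ \xi\big]=0.\tag{3}$$

We claim that each color $j\notin O$ has one of two properties:

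**(a)** Some cell of $X_j$ has own answer no.

**(b)** For some $(j,l)\in R$, no noted cell of $X_l$ has color $j$.

Suppose that both fail. Then the definition of the $B_u$ requires $j$ to be available at every cell of $X_j$. It also requires this at some cell of each other $X_l$: at a successful proposal if $(j,l)\notin R$, and at a noted cell if $(j,l)\in R$.

Start with any $y\in B_m$ and go through $u=m,\dots,1$, keeping $y\in B_u$ on arrival at $u$. At each of the cells just listed, replace $y$ by some $y'\in B_{u-1}$ with $y'_u=j$ and $y'_{>u}=y_{>u}$. The final coloring lies in $B$, and $j$ wins in it. This contradiction proves the claim.

Let $J$ consist of $S$ and the early cells, so $|J|\le2\alpha w$. By (E1), the function inside the expectation in (3) is a linear combination of indicators of nonempty events

$$\{z:\ \zeta=\zeta_0,\ z|_J=c\}.$$

By (∗), (E1) and (E2), such an event has a nonzero coefficient only if every cell $u$ with own answer no lies in $S$ and has $c_u\ne\xi_u$. Fix an event of this kind.

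The event prescribes the colors of $J$ and of the noted cells, and it says that no further cell $u$ has $(z_u,\xi_u)\in R$. For $j,l\in[t]$, let $\mu_{jl}$ be the number of cells of $X_l$ with prescribed color $j$. Write $(a)_i=a(a-1)\cdots(a-i+1)$. Up to a factor independent of $h$, the probability of the event given $\xi$ is

$$\prod_{e\in R}[h_e=\mu_e]\ \cdot\prod_{\text{pairs }e\notin R}(h_e)_{\mu_e}\ \cdot\ \prod_l\Big(\kappa-\sum_{j\ne l}h_{jl}\Big)_{\mu_{ll}} .$$

Call the first product $\psi$. It depends only on pairs meeting $I_0$. Every prescribed cell outside $J$ counts towards a pair of $R$, so the other two products form a polynomial of degree at most $|J|$. Each monomial $q$ of this polynomial is divisible by $h_e$ for all pairs $e\notin R$ with $\mu_e>0$.

Let the support of $h$ be a tournament with a source $j\notin I_0$. If (a) holds for $j$, then $\mu_{ij}>0$ for some $i\neq j$, while $h_{ij}=0$. So $\psi(h)q(h)=0$. If (b) holds, then $\mu_{jl}=0<h_{jl}$ for some $(j,l)\in R$, so $\psi(h)=0$. Thus Lemma 3.3 applies to each product $\psi q$, which proves (3). □

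**Theorem 4.4.** *There are constants $c>0$ and $k_0$ such that, for all $k\ge k_0$ and all multiples $n\ge128k$ of $k$,*

$$\operatorname{cs}(K(n,k))\ge2^{\,c\min\{n,\,k^2\}}.$$

*Proof.* Let $\kappa$ be the largest multiple of $64$ that is at most $\alpha k/L$, and let $t=\min\{\lfloor n/(2k)\rfloor,\lfloor\varepsilon\kappa\rfloor\}$. For large $k_0$ all assumptions of Sections 3 and 4 hold, and $w=t\kappa=\Omega(\min\{n,k^2\})$. It is enough to show that a clique formulation of size $r$ has $r+1\ge2^w$.

Let $M(\xi,y)=1-|Q_\xi\cap H_y|\in\{0,1\}$. By Lemma 4.2, $\mathbb E_hM=1-\sum_j\psi_j(h)$ with $\psi_j(h)=\Pr_h[j\text{ wins}]$. This probability is zero unless column $j$ of $h$ is zero and all entries of row $j$ are positive. In that case it equals

$$\Pr\Big[\kappa+\sum_{l\ne j}h_{jl}+\operatorname{Bin}(m-w,1/t)<k\Big].$$

This description defines $\psi_j$ for all matrices. It involves only pairs meeting $\{j\}$, and $\psi_j$ vanishes if the support of $h$ has a source other than $j$. Lemma 3.3 with $I_0=\{j\}$ and $q=1$ gives

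$$\sum_h\omega(h)\,\mathbb E_hM=1.\tag{4}$$

We now use the factorization argument of [Yan91]. For each $y$, choose a point of the formulation that maps to the incidence vector of $H_y$. By Farkas' lemma, the slack of the inequality of $Q_\xi$ is, on the formulation, a nonnegative combination of the constant $1$ and the slacks of the $r$ inequalities. Hence

$$M(\xi,y)=\sum_{i=0}^rf_i(\xi)f'_i(y)$$

with nonnegative functions $f_i,f'_i$. Since $M\le1$, we can scale them to take values in $[0,1]$. Then

$$f_i(\xi)f'_i(y)=\int_0^1\!\!\int_0^1[f_i(\xi)>s]\,[f'_i(y)>s']\,ds\,ds'.$$

Each integrand is the indicator of a rectangle on which $M>0$, so this rectangle contains no winner. Lemma 4.3 and (4) yield $1\le(r+1)2^{-w}$. □

Together with Section 2, this solves Problem 1.4.

**Corollary 4.5.** *For all sufficiently large $k$ and $d$ the following hold.*

1. *$K(k^2,k)$ has at most $k^{4k}$ hyperarcs, and $\operatorname{cs}(K(k^2,k))=2^{\Theta(k^2)}$.*
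2. *Some partitioned hypergraph with part size $d$ has $|V|\le d$, has $2^{O(\sqrt d\log d)}$ hyperarcs, and needs clique formulations of size $2^{\Omega(d)}$.*

*In particular, neither $2^{o(k^2)}(|V||A|)^{O(1)}$ nor $2^{o(d)}(|V||A|)^{O(1)}$ is an upper bound for the respective class.*

*Proof.* We have $\binom{k^2}{k}^2\le k^{4k}$, so part 1 follows from Theorems 2.3 and 4.4. For part 2, take $k=\lfloor\sqrt d\rfloor$ and regard each side of $K(k^2,k)$ as a single part. □

Finally, we return to the transformation into partitioned hypergraphs. Part size $k$ suffices to preserve the hyperassignments. Preserving the clique inequalities as well requires quadratic part size.

**Corollary 4.6.** *Let $k$ be sufficiently large, and let $D'=(V',W',A')$ be partitioned with part size $d$. Suppose that there is an affine map under which every hyperassignment of $K(k^2,k)$ is the image of a hyperassignment of $D'$, and under which the image of the configuration LP of $D'$ in $\mathbb R^{A'}$ satisfies all clique inequalities of $K(k^2,k)$. Then $4^{d+1}|A'|\ge2^{ck^2}$. If $|A'|$ is polynomial in the number of hyperarcs of $K(k^2,k)$, then $d=\Omega(k^2)$.*

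*Proof.* Composing the formulation of Theorem 2.2 for $D'$ with the affine map gives a clique formulation of $K(k^2,k)$. Apply Theorem 4.4. □
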